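# Comparing Arbitrary Clusterings for Cyclic Crew Rostering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breugem, Dollevoet and Huisman associate a formulation of the Cyclic Crew Rostering Problem (CCRP) with every partition, or clustering, of the roster. They compare two clusterings when one models implicitly every roster constraint that the other does. In this paper, we remove this assumption. Their inequality holds for any two clusterings after adding a correction term, the minimum weight of a feedback set in an explicit graph. If every class of cells (a weekday and duty type) contains at least two cells, this term equals the worst-case difference between the two LP-bounds up to an absolute constant factor, for every pattern of constraint scopes. It equals the worst case exactly if no cluster contains two cells of one class and the classes are sufficiently large. For classes with at least two cells, we also obtain a linear-time test of whether one formulation dominates another. Finally, we show that the earlier theorem needs an extra assumption when cells in one cluster compete for the same duties.

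**2012 ACM Subject Classification** Applied computing → Transportation

**Keywords and phrases** Crew Planning, Column Generation, Integrality Gap, Feedback Set

## 1 Introduction

A public transport operator has to distribute its duties over rosters that respect the labor rules and that employees find attractive. In the Cyclic Crew Rostering Problem (CCRP), these requirements take the form of hard and soft roster constraints. Exact methods for the CCRP depend on good lower bounds, and hence on the choice of formulation.

The literature contains assignment models [11] as well as flow and set partitioning models [4]. Breugem, Dollevoet and Huisman [3] place the assignment and set partitioning models in one family, with a member for each *clustering* of the cells of the roster. Write $v_K$ for the LP-bound of clustering $K$, and $Q_K$ for the constraints contained in one of its clusters. The main theorem of [3] states that if $Q_K\supseteq Q_L$, then $v_K$ exceeds $v_L$ by at least a certain non-negative amount. It does not cover other pairs of clusterings, and it gives no upper bound on the gain.

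Related questions have been studied for other models. For the stable set problem, [13] characterizes the weakest and strongest Dantzig–Wolfe reformulations in terms of odd cycles. [7] bounds the strength of sparse cutting planes from the sparsity pattern alone, with matching examples for patterns such as stars and cycles. For graphical models, the basic relaxation is exact on trees [17], frustrated cycles are used to tighten it [15], and feedback sets are used to reduce general instances to trees [1]. We use all three of these ideas. In the CCRP there is a further complication, as cells also interact through the duties for which they compete.

In this paper, we compare arbitrary clusterings $K$ and $L$ by means of a feedback weight $W(K,L)$, which is defined without solving either relaxation. We prove that the inequality of [3] always holds with the correction term $W(K,L)$ (Theorem 4). If every class of cells has at least two members, the worst case of $v_L-v_K$ over all instances with a given structure lies between $W(K,L)/2000$ and $W(K,L)$. The upper bound is exact if no cluster of $L$ contains two cells of one class and the classes are large enough (Theorem 7). The lower bound rests on a new comparison between random signings of a graph and its subset feedback vertex sets (Lemma 6).

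The paper has the following structure. Sections 2 and 3 describe the model and the formulations. Section 4 contains the main results, and Section 5 applies them to the choice of a clustering. We conclude in Section 6. The proofs are collected in Appendix A.

## 2 Modeling Framework

We use the framework of [3]. Let $T$ be the set of working cells and $D$ the set of duties. The cells are partitioned into *classes*. Each class $C$ has its own set $D_C$ of $|C|$ duties, and these sets partition $D$. A cell $t\in C$ may receive the duties in a non-empty set $D_t\subseteq D_C$. Typically, a class is a combination of a weekday and a duty type. No generality is lost, since all cells may form a single class.

### 2.1 Roster Constraints

An *assignment* on $U\subseteq T$ gives each $t\in U$ a duty in $D_t$, possibly with repetitions. A *marginal vector* $\pi$ consists of a probability distribution $\pi_t=(\pi_{td})_d$ on $D_t$ for each cell. We identify assignments with 0–1 marginal vectors.

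A roster constraint $q\in Q$ has a non-empty *scope* $T_q\subseteq T$, a finite set $P_q$ of linear inequalities, a cost $c_q\ge0$, and a maximum violation $u_q\geq 0$. With $[a]^+=\max\{a,0\}$, its violation and penalty are

$$
\delta_q(\pi)=\max_{p\in P_q}\Big[\sum_{t\in T_q}\sum_{d\in D_t}f^p_{td}\pi_{td}-b_p\Big]^+,
\qquad
g_q(\pi)=\begin{cases}c_q\delta_q(\pi)&\text{if }\delta_q(\pi)\le u_q,\\ \infty&\text{otherwise.}\end{cases}
\tag{1}
$$

Both functions are convex. A cell in the scope is allowed to have only zero coefficients. This is harmless, as one can always add the redundant inequality $\sum_{t\in T_q}\sum_d\pi_{td}\le|T_q|$.

### 2.2 Ideal Constraints and Layouts

We call $q$ *ideal* if, whenever $g_q(\pi)<\infty$, some random assignment on $T_q$ with marginals $\pi$ has expected penalty $g_q(\pi)$. In other words, the inequalities model $q$ as tightly as possible.

Consider, for example, a linking constraint that forbids, or charges a fixed penalty for, the pairs in $E\subseteq D_t\times D_{t'}$. By the max-flow min-cut theorem, the least probability of $E$ under a coupling of $\pi_t$ and $\pi_{t'}$ is

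$$\max_{X\times X'\subseteq E}\,[\pi_t(X)+\pi_{t'}(X')-1]^+ .$$

The biclique inequalities therefore give an ideal model. For a rest time rule, the neighborhoods in $E$ are nested, so the clique-based inequalities of [3] include all maximal bicliques.

A *layout* specifies the cells, the classes, the set $Q$ with its scopes, a subset $I\subseteq Q$, and bounds $\omega_q\in[0,\infty]$. An *instance* of the layout is a choice of the sets $D_t$ and of the data in (1), such that every $q\in I$ is ideal and $g_q(a)\le\omega_q$ for every $q$ and every assignment $a$. Hard constraints are covered by $\omega_q=\infty$, and one may always take $I=\emptyset$. We write $\omega(F)=\sum_{q\in F}\omega_q$.

## 3 Family of Formulations

### 3.1 Linear Relaxation

A *clustering* $K$ is a partition of $T$. Let $Q_K$ be the set of constraints whose scope lies in one cluster. These are modeled implicitly, and all others explicitly. For $k\in K$, let $S_k$ be the set of *roster sequences*, i.e., the assignments on $k$ that repeat no duty.

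A *solution* $x$ for $K$ consists of a probability distribution $x^k$ on $S_k$ for each $k\in K$, such that the resulting marginal vector $\pi$ satisfies

$$\sum_{t\in T}\pi_{td}=1\qquad\forall d\in D. \tag{2}$$

The penalty that $x$ incurs for $q$ is

$$
\mathrm{pen}_q(x)=\begin{cases}\sum_{s\in S_k}x^k_s\,g_q(s)&\text{if }T_q\subseteq k\in K,\\ g_q(\pi)&\text{if }q\notin Q_K,\end{cases}
$$

where $0\cdot\infty=0$. Let $v_K$ be the minimum of $\sum_q\mathrm{pen}_q(x)$, with $v_K=\infty$ in case of infeasibility. This is the LP-bound studied in [3]. For the clustering $\{T\}$, it is the cost of an optimal roster.

### 3.2 The Existing Comparison

For $T_q\subseteq k\in K$, define

$$\phi_q(x)=\sum_{s\in S_k}x_s^k\,\delta_q(s)-\delta_q(\pi)\ \ge 0 .$$

Theorem 2 of [3] states that if $Q_K\supseteq Q_L$ and $\bar x$ is optimal for $K$, then

$$v_K\ge v_L+\sum_{q\in Q_K\setminus Q_L}c_q\phi_q(\bar x). \tag{3}$$

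Its proof cuts roster sequences into fragments and recombines them. A recombined sequence may contain a duty twice, and the next example shows that this cannot always be avoided.

▶ **Example 1.** Take two rows, each with a Monday and a Tuesday cell. The Monday duties are $a_0,a_1$ and the Tuesday duties are $b_0,b_1$. The first row pays 1 if its two duties have different indices, and the second row pays 1 if they have equal indices. Let $K$ consist of the two rows and let $L=\{T\}$, so that $Q_K=Q_L$.

Every roster pays exactly 1, and hence $v_L=1$. For $K$, give weight $1/2$ to $(a_0,b_0)$ and $(a_1,b_1)$ in the first row, and to $(a_0,b_1)$ and $(a_1,b_0)$ in the second. This shows that $v_K=0$, so (3) fails.

## 4 Theoretical Comparison of Clusterings

In this section we fix a layout and two arbitrary clusterings $K$ and $L$. We define the feedback weight in Section 4.1, derive the general inequality in Section 4.2, and study its tightness in Section 4.3.

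### 4.1 Feedback Weight

A *part* is a non-empty intersection of a class with a cluster of $L$. Let $H_L$ be the bipartite graph with the cells on one side, and the parts and the constraints of $Q_L$ on the other. A part is adjacent to its cells, and a constraint to the cells in its scope.

We call an edge of $H_L$ *firm* in the following cases, and *loose* otherwise.

- The edge joins a cell to a constraint in $Q_K$.
- The edge joins a cell $t$ to a part $A$ of class $C$, and the cluster $k\in K$ containing $t$ satisfies $A\subseteq k$ or $|C\setminus k|=1<|C\cap k|$.

Intuitively, a loose edge is a dependency that $L$ takes into account and $K$ does not. The last condition reflects that the duties of all but one of the cells of a class determine the remaining duty. Let $N=Q_L\setminus(Q_K\cup I)$.

▶ **Definition 2.** A *feedback set* for $(K,L)$ is a set $F$ with $N\subseteq F\subseteq Q_L$ that meets every cycle of $H_L$ containing a loose edge. The *feedback weight* $W(K,L)$ is the minimum of $\omega(F)$ over all feedback sets.

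Each cell lies in only one part, so every cycle contains a constraint and $Q_L$ is a feedback set. Finding $W(K,L)$ is a subset feedback vertex set problem, which can be approximated within a constant factor in polynomial time [8].

### 4.2 General Inequality

We first show that a solution for $K$ can be transferred to $L$ while preserving the penalties of the implicit constraints outside a feedback set.

▶ **Lemma 3.** *Let $F$ be a feedback set, and let $x$ be a solution for $K$ of finite cost. There is a solution $z$ for $L$ with the same marginals such that $\mathrm{pen}_q(z)=\mathrm{pen}_q(x)$ for all $q\in Q_L\setminus F$.*

This yields the following extension of (3).

▶ **Theorem 4.** *Let $K$ and $L$ be any two clusterings. For every instance with $v_K<\infty$ and every optimal solution $\bar x$ for $K$,*

$$v_K+W(K,L)\ \ge\ v_L+\sum_{q\in Q_K\setminus Q_L}c_q\phi_q(\bar x). \tag{4}$$

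Call $L$ *simple* if none of its clusters contains two cells of one class. If duties are tied to weekdays, the row-based clustering and all its refinements are simple. There are no loose edges if $L$ is simple and $Q_K\supseteq Q_L$, or if $K$ is coarser than $L$. In these cases the empty set is a feedback set, and we recover (3). In Example 1, on the other hand, $H_L$ is a single cycle with four loose edges. With $\omega_q=1$, inequality (4) then holds with equality.

If both bounds are finite, exchanging $K$ and $L$ in (4) also gives the a priori upper bound $v_K-v_L\le W(L,K)$.

### 4.3 Tightness

Let $\Gamma(K,L)$ be the supremum of $v_L-v_K$ over all instances of the layout with $v_K<\infty$. Theorem 4 gives $\Gamma(K,L)\le W(K,L)$. To obtain a converse, we use signed graphs.

Let $G$ be a graph, and let $V_0$ be a set of vertices that meets every cycle and carries finite non-negative weights $w$. For a set $R$ of edges, let $\tau(R)$ be the least weight of a subset of $V_0$ that meets every cycle containing an edge of $R$. A *signing* is a vector $\theta\in\mathbb Z_2^R$, extended by zero to the other edges. A cycle is *frustrated* if its signs sum to 1. Let $\beta(\theta)$ be the least weight of a subset of $V_0$ that meets every frustrated cycle.

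▶ **Lemma 5.** *Suppose that every class has at least two cells and that $\omega$ is finite. Take $G=H_L-N$, $V_0=Q_L\setminus N$ and $w=\omega$. The loose edges of $G$ can be split into sets $R_1$ and $R_2$ such that, for every signing $\theta$ of either set, some instance has $v_K=0$ and $v_L\ge\omega(N)+\beta(\theta)$.*

▶ **Lemma 6.** *For any $G$, $V_0$, $w$ and $R$ as above, a uniformly random signing satisfies $\tau(R)\le1000\;\mathbb E[\beta(\theta)]$.*

Each cycle through $R$ is frustrated with probability $1/2$. This fact only compares $\mathbb E[\beta(\theta)]$ with the natural cycle-covering LP, which has a logarithmic integrality gap (see [5]). Our proof uses the joint entropy of the signs instead. For comparisons of feedback vertex sets with the edge-deletion version of frustration, see [6].

We can now state the converse of Theorem 4.

▶ **Theorem 7.** *Consider any layout in which every class has at least two cells, and any two clusterings $K$ and $L$.*

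*(a) It holds that $W(K,L)/2000\le\Gamma(K,L)\le W(K,L)$.*

*(b) Suppose that $L$ is simple and that, for some $n\ge2$, every class has at least $n$ cells and every constraint in $Q_L\setminus Q_K$ lies on fewer than $n$ cycles of $H_L$. Then $\Gamma(K,L)=W(K,L)$.*

*If $\omega$ is finite, both lower bounds are achieved by instances that have a feasible roster and satisfy $v_K=0$.*

The assumption that classes have two cells is mild. A cell that is alone in its class has a known duty, and can be fixed in advance like a rest day. For $L=\{T\}$, part (a) determines the worst-case additive integrality gap of each formulation in the family up to an absolute constant factor.

## 5 Choosing a Clustering

Throughout this section, every class has at least two cells and $\omega_q>0$ for all $q$. We say that $K$ *dominates* $L$ if $v_K\ge v_L$ for every instance of the layout.

▶ **Corollary 8.** *Clustering $K$ dominates $L$ if and only if $Q_L\setminus Q_K\subseteq I$ and every loose edge of $H_L$ is a bridge. In that case (3) holds whenever $v_K<\infty$. The condition can be tested in time linear in the size of the layout.*

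For simple clusterings, the condition is again an inclusion of constraint sets. Let $Q_L^*$ consist of the constraints in $Q_L$ that are not in $I$ or lie on a cycle of $H_L$. Let $L^*$ be the finest clustering that models all of $Q_L^*$ implicitly.

▶ **Corollary 9.** *Let $L$ be simple. Then $K$ dominates $L$ if and only if $Q_K\supseteq Q_L^*$. Moreover, $L^*$ is the unique finest clustering that gives the same bound as $L$ on every instance.*

To illustrate these results, let duties be tied to weekdays, let $L$ be row-based, and let $K$ be cell-based. Suppose first that the only constraints within a row are clique-based rest time constraints, one for each pair of successive working cells. Then $H_L$ is a forest and $Q_L^*=\emptyset$. Hence $v_K=v_L$, although $K$ models none of these constraints implicitly.

Suppose next that each such pair carries two ideal constraints, a hard one and a soft one with $\omega_q=30$. Each pair now gives one cycle, and $W(K,L)$ is 30 times the number of pairs. By Theorem 7(b) with $n=2$, this is exactly the largest gain from using rows, over all instances of this layout.

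## 6 Conclusion

We compared arbitrary clusterings for the CCRP through a single combinatorial quantity, the feedback weight. It extends the inequality of [3] to all pairs of clusterings. When classes have at least two cells, it decides dominance and gives the worst-case difference of the LP-bounds up to a constant factor.

We did not optimize the constant 2000, and its best value remains open. Our lower bounds concern the worst case over the numerical data and the sets $D_t$. On a particular practical instance, the difference may be much smaller.

## A Proofs

### A.1 The General Inequality

**Proof of Lemma 3.** Let $\pi$ be the marginal vector of $x$. Delete all bridges from $H_L-F$, and call the resulting components *pieces*. Contracting the pieces in $H_L-F$ gives a forest whose edges are the bridges. For a piece $B$, let $U_B$ be the set of cells that lie in $B$ or are adjacent to it.

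We first construct, for each piece, a random assignment on $U_B$ with three properties. It has marginals $\pi$, it repeats no duty within a part belonging to $B$, and it has expected penalty $\mathrm{pen}_q(x)$ for each constraint $q$ in $B$.

If $B$ is a single node, we proceed as follows.

- For a cell $t$, use $\pi_t$.
- For a constraint with $T_q\subseteq k\in K$, restrict $x^k$ to $T_q$.
- A constraint outside $Q_K$ is ideal, because $F\supseteq N$. Use the random assignment from the definition.
- For a part of class $C$, the matrix $(\pi_{td})_{t\in C,d\in D_C}$ is doubly stochastic by (2). By Birkhoff's theorem [2], it is the expectation of a random permutation matrix. Restrict this random bijection to the part.

Otherwise, every edge of $B$ lies on a cycle of $H_L-F$ and is therefore firm. We claim that two firm edges at the same constraint or part lead to cells in the same cluster of $K$. This is clear for a constraint. For a part, different clusters $k$ and $k'$ would give $|C\cap k|>1$ and $|C\setminus k'|=1$, contradicting $C\cap k\subseteq C\setminus k'$.

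Since $B$ is connected, all its cells lie in one cluster $k$. Every constraint in $B$ has its scope in $k$, and every part $A\subseteq C$ in $B$ satisfies $A\subseteq k$ or $|C\setminus k|=1$. Draw $s$ from $x^k$. For each class with $C\setminus k=\{t\}$, give $t$ the unique duty of $D_C$ not used by $s$. By (2), this duty is $d$ with probability $1-\sum_{t'\in C\cap k}\pi_{t'd}=\pi_{td}$. The restriction to $U_B$ has the three properties.

We now glue these distributions along the forest, by the standard argument of [16, 17]. Root each tree and treat parents before children. Let $B$ be a piece other than a root, and let $t$ be the cell incident to the bridge between $B$ and its parent. Then $t$ lies in $U_B$ and has already been assigned.

No other cell of $U_B$ has been assigned. Indeed, the pieces $B'$ with $t'\in U_{B'}$ form a star in the forest, whose edges are the bridges at $t'$. If this star contains $B$ and an earlier piece, then it contains the edge from $B$ to its parent, and so $t'=t$. We may therefore draw the other cells of $U_B$ from the distribution for $B$, conditioned on the duty of $t$. As that duty has distribution $\pi_t$, the assignment on $U_B$ has the prescribed distribution.

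The result repeats no duty within a part. Different classes have different duties, so its restriction to each $\ell\in L$ is a roster sequence. The distributions of these restrictions form the required solution $z$. ◀

**Proof of Theorem 4.** We may assume that $W(K,L)<\infty$. Apply Lemma 3 to $\bar x$ and a feedback set $F$ of minimum weight. We compare the penalties of $\bar x$ and $z$.

- For $q\notin Q_K\cup Q_L$, they agree because the marginals agree.
- For $q\in Q_L\setminus F$, they agree by the lemma.
- For $q\in F$, we have $\mathrm{pen}_q(z)\le\omega_q\le\mathrm{pen}_q(\bar x)+\omega_q$.
- For $q\in Q_K\setminus Q_L$, convexity gives $\delta_q(\pi)\le u_q$. Hence $\mathrm{pen}_q(z)=\mathrm{pen}_q(\bar x)-c_q\phi_q(\bar x)$.

Summing over $Q$ and using $v_L\le\sum_q\mathrm{pen}_q(z)$ gives (4). ◀

### A.2 Constructing Instances

Both lower bounds use the following construction. Let $n\ge2$, let every class have at least $n$ cells, and let $\omega$ be finite. Choose a cyclic order on each class, and write $\rho(t)$ for the successor of $t$. Index the duties by the cells, so that $D_C=\{d_t:t\in C\}$, and set

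$$D_t=\{d_{\rho^j(t)}:j=0,\dots,n-1\}.$$

Cell $t$ is in *state* $j\in\mathbb Z_n$ if it receives $d_{\rho^j(t)}$. We write $\pi_t(j)$ for the corresponding marginal. Each duty lies in exactly $n$ of the sets $D_t$, so the uniform marginals $\pi_t(j)=1/n$ satisfy (2).

Set $c_q=\omega_q$ and $u_q=1$ for all $q$, and let $\delta_q=0$ for $q\notin Q_L$. For $q\in N$, fix a cell $t\in T_q$ and let

$$\delta_q(\pi)=\max_{j}\Big[\frac{n\pi_t(j)-1}{n-1}\Big]^+ .$$

This equals 1 on every assignment. For $q\in Q_L\setminus N$, choose *shifts* $\gamma_{qt}\in\mathbb Z_n$ for $t\in T_q$, and let

$$\delta_q(\pi)=1-\sum_{j\in\mathbb Z_n}\min_{t\in T_q}\pi_t(j+\gamma_{qt}). \tag{5}$$

This is a maximum of finitely many affine functions and takes values in $[0,1]$, so it has the form (1). On an assignment with states $\sigma$, it equals 0 if $\sigma(t)-\gamma_{qt}$ is constant on $T_q$, and 1 otherwise. For two cells, this is a shift constraint as used in unique games [12].

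The constraint (5) is ideal. To see this, give probability $\min_t\pi_t(j+\gamma_{qt})$ to the assignment with states $j+\gamma_{qt}$, for each $j$. What remains of each $\pi_t$ is a non-negative vector of total mass $\delta_q(\pi)$, and we couple these remainders arbitrarily. The expected violation is at most $\delta_q(\pi)$, and convexity gives equality.

We have thus defined an instance of the layout. Putting all cells in state 0 gives a feasible roster, and every $\delta_q$ vanishes at the uniform marginals.

Given a solution $z$ for $L$, pick in each cluster a cheapest sequence of positive weight. These sequences define a state $\sigma(t)$ for every cell. If $F_\sigma\subseteq Q_L\setminus N$ is the set of constraints (5) violated by $\sigma$, then

$$\sum_q\mathrm{pen}_q(z)\ge\omega(N)+\omega(F_\sigma). \tag{6}$$

**Proof of Lemma 5.** Take $n=2$, and put the loose edges at constraints in $R_1$. For a signing $\theta$, write $\theta(t)$ for the sign of the edge between $t$ and its part. We claim that the loose edges at parts can be split so that the following holds. For each signing of $R_1$ or of $R_2$, there are cyclic orders on the classes and a function $\eta:T\to\mathbb Z_2$ such that

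1. every part is an interval of the cyclic order;
2. $\eta(t)=\eta(\rho(t))$ whenever $t$ and $\rho(t)$ lie in the same cluster of $K$;
3. $\eta(t)+\theta(t)$ is constant on every part.

We treat each class $C$ separately. Call a part *mixed* if it meets at least two clusters of $K$. Only mixed parts have loose edges. If $C$ has no mixed part, take $\eta=0$ and any order satisfying Property 1.

*Case 1: $C$ has at least two mixed parts.* Put the loose edges of one mixed part in $R_1$, and those of the others in $R_2$. For a signing of either set, $\theta$ vanishes on some mixed part $A_0$.

List each of the other parts so that $\theta$ changes at most once, and then between cells in different clusters of $K$. This is possible because a part on which $\theta$ is not constant is mixed, and hence contains a cell of sign 0 and a cell of sign 1 in different clusters. Concatenate these lists. Then append $A_0$, ending with a cell outside the cluster of the very first cell, and close the list cyclically.

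Obtain $\eta$ by adding a constant to $\theta$ on each part. Choose these constants successively, so that $\eta$ does not change from one part to the next in the list. A change from the last cell to the first is permitted by Property 2.

*Case 2: $C$ has exactly one mixed part $A$.* Take $\eta=\theta$. Among the clusters of $K$ meeting $A$, let $k$ maximize $|C\cap k|$. If this maximum is 1, no cell of $A$ shares its cluster with another cell of $C$. Any split and any order satisfying Property 1 will then do.

Otherwise, put the loose edges to $A\cap k$ in $R_1$ and those to $A\setminus k$ in $R_2$. Let $X=\{t\in C:\theta(t)=1\}$, which we may assume to be non-empty. We choose two distinct cells $t_1$ and $t_2$.

- If $X\subseteq A\cap k$, then looseness implies $|C\setminus k|\ge2$. Choose $t_1\in A\setminus k$ and $t_2\in C\setminus k$.
- If $X\subseteq A\setminus k$, choose $t_1\in A\cap k$ and $t_2\in C\cap k$.

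Neither cell shares a cluster with a cell of $X$. List first $A\setminus(X\cup\{t_1,t_2\})$, then $t_1$, then $X$, and then $t_2$. Continue with the unlisted cells of the part of $t_2$, followed by the remaining parts one by one. In this cyclic order all parts are intervals, and $\eta$ changes only at the two boundaries of $X$. This proves the claim.

Use these cyclic orders and the shifts $\gamma_{qt}=\eta(t)+\theta(\{q,t\})$ in the construction.

*The bound for $K$.* In each cluster of $K$, give probability $1/2$ to each of the state vectors $\eta$ and $\eta+1$. A duty is repeated only if some cell $t$ is in state 1 while $\rho(t)$ is in state 0. Property 2 excludes this within a cluster. The marginals are uniform, so the explicit constraints cost nothing. A constraint in $Q_K\cap Q_L$ has only firm edges, so its shifts equal $\eta$ and it is satisfied. Hence $v_K=0$.

*The bound for $L$.* Let $z$ be a solution for $L$ with marginals $\pi$. Equation (2) for the duty $d_{\rho(t)}$ gives $\pi_t(1)=\pi_{\rho(t)}(1)$. Suppose that $t$ and $\rho(t)$ lie in one cluster of $L$. In every roster sequence, state 1 at $t$ forces state 1 at $\rho(t)$. The two events have equal probability, so the two states agree in every sequence of positive weight. By Property 1, the states $\sigma$ in (6) are constant on every part.

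Put $\chi(t)=\sigma(t)+\eta(t)$. By Property 3, $\chi(t)+\theta(t)$ is constant on each part $A$, and we call this constant $\chi(A)$. For $q\in Q_L\setminus(N\cup F_\sigma)$, the value $\chi(t)+\theta(\{q,t\})$ is constant on $T_q$, and we call it $\chi(q)$. Now $\chi(u)+\chi(v)=\theta(\{u,v\})$ on every edge of $G-F_\sigma$, so this graph has no frustrated cycle. Thus $\omega(F_\sigma)\ge\beta(\theta)$, and (6) completes the proof. ◀

### A.3 Random Signings

The next proof combines region growing, as in [9], with an entropy version of the sphere-covering count for signings (cf. [14]).

**Proof of Lemma 6.** Replace each edge of $R$ by a path of three edges, and let the middle edge take its place in $R$. This changes neither $\tau$ nor $\beta$. We call the new vertices *ends*. They have degree two and do not belong to $V_0$.

For each $\theta$, fix a set $F_\theta$ attaining $\beta(\theta)$. As $G-F_\theta$ has no frustrated cycle, it has a coloring $\chi_\theta$ with values in $\mathbb Z_2$ such that $\chi_\theta(u)+\chi_\theta(v)=\theta(\{u,v\})$ on every edge [10]. Let $y_v=\Pr[v\in F_\theta]$, and put $w_v=0$ outside $V_0$. Then

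$$\sum_vw_vy_v=\mathbb E[\beta(\theta)].$$

All sets constructed below depend on $y$, and not on the outcome of $\theta$.

*Step 1: Distances.* Set $\varepsilon=1/250$, and call $v$ *heavy* if $y_v\ge\varepsilon$. Obtain $G_0$ from $G$ by deleting the heavy vertices and the edges of $R$. For an end $a$, let $\mathrm{dist}(a,v)$ be the least sum of $y$ over the vertices of a path from $a$ to $v$ in $G_0$, or $\infty$ if there is no such path. On the ends, this distance is symmetric and satisfies the triangle inequality. The coloring $\chi_\theta$ is constant on any path of $G_0$ that avoids $F_\theta$, so for ends $a$ and $b$,

$$\Pr[\chi_\theta(a)\ne\chi_\theta(b)]\le\mathrm{dist}(a,b). \tag{7}$$

For $r\ge0$, define the *sphere*

$$S(a,r)=\{v:\mathrm{dist}(a,v)-y_v\le r<\mathrm{dist}(a,v)\}\subseteq V_0 .$$

It meets every path in $G_0$ from $a$ to an end at distance more than $r$, namely in the first vertex of the path at distance more than $r$. The *region* of $a$ is $\{v:\mathrm{dist}(a,v)-y_v<\varepsilon\}$, and $\mathrm{vol}(a)$ is the sum of $w_vy_v$ over this region. A vertex $v$ lies in $S(a,r)$ for an interval of radii of length at most $y_v$, and hence

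$$\int_0^\varepsilon w(S(a,r))\,dr\le\mathrm{vol}(a). \tag{8}$$

If the regions of $a$ and $b$ share a vertex $v$, then $\mathrm{dist}(a,b)<2\varepsilon+y_v<3\varepsilon$.

*Step 2: Chains.* A *chain* is a sequence $a_1b_1,\dots,a_pb_p$ of distinct edges of $R$. Its *free ends* are $a_1$ and $b_p$, and its *joints* are the pairs $\{b_i,a_{i+1}\}$. Its *length* is $\sum_{i<p}\mathrm{dist}(b_i,a_{i+1})$, and its *sign* is the sum of the signs of its edges. By (7), the probability that the sign differs from $\chi_\theta(a_1)+\chi_\theta(b_p)$ is at most the length.

**Claim.** *Among $m\ge1$ edge-disjoint chains of length less than $\varepsilon$, some free end has at most one other free end within distance $3\varepsilon$.*

Suppose not. Let $M$ be a maximal set of free ends at pairwise distance more than $6\varepsilon$. The balls of radius $3\varepsilon$ around its members are disjoint sets of free ends, each of size at least three. Therefore $|M|\le2m/3$.

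Every free end is within distance $6\varepsilon$ of a member of $M$. By (7), the restriction of $\chi_\theta$ to $M$ thus predicts the sign of each chain with error probability at most $13\varepsilon$. Given this restriction, each sign has conditional entropy at most $h(13\varepsilon)$, where $h$ is the binary entropy function. The $m$ signs are independent uniform bits, and $h(0.052)<0.3$. We obtain

$$m\le|M|+m\,h(13\varepsilon)<\tfrac23m+0.3\,m<m,$$

a contradiction. This proves the claim.

*Step 3: Deleting vertices.* We maintain a set $Y\subseteq V_0$ and a family of edge-disjoint chains of length less than $\varepsilon$. Initially, $Y$ consists of the heavy vertices, and each edge of $R$ is a chain.

A *surviving cycle* is a cycle of $G-Y$ that contains an edge of $R$. Deleting its edges in $R$ leaves paths in $G_0-Y$, which we call its *gaps*. Each end on the cycle is an endpoint of exactly one gap. We maintain two invariants for every surviving cycle $Z$.

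- (I1) Every edge of $R$ on $Z$ belongs to a current chain.
- (I2) If $Z$ visits one end of a joint, then a gap of $Z$ connects the two ends of that joint.

By (I2), a surviving cycle that uses one edge of a chain uses all its edges. By (I1) and (I2), a gap that starts at a free end also finishes at a free end.

While chains remain, choose a free end $a$ as in the claim, and call it a *pivot*. By (8), there is an $r\in[0,\varepsilon]$ with $w(S(a,r))\le\mathrm{vol}(a)/\varepsilon$. Add this sphere to $Y$. The component of $a$ in $G_0-Y$ now contains at most one other free end.

If it contains none, no surviving cycle visits $a$. We discard the chain of $a$, which preserves the invariants.

Otherwise it contains exactly one, say $a'$, and $\mathrm{dist}(a,a')\le\varepsilon$. If $a$ and $a'$ belonged to the same chain, that chain would have sign 1 with probability at most $2\varepsilon<1/2$, which is impossible. We merge their two chains, reversing them as necessary, with the new joint $\{a,a'\}$. A gap starting at $a$ must finish at $a'$, and conversely, so (I2) holds.

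The merged chain may have length at least $\varepsilon$. In that case, let $a^j$ be the pivot that created its $j$th joint, and let $\lambda_j\le\varepsilon$ be the distance across that joint. By (8),

$$\sum_j\int_0^{\lambda_j}w(S(a^j,r))\,dr\le\sum_j\mathrm{vol}(a^j).$$

Since $\sum_j\lambda_j\ge\varepsilon$, there are an index $i$ and a radius $r<\lambda_i$ such that $w(S(a^i,r))\le\sum_j\mathrm{vol}(a^j)/\varepsilon$. Add this sphere to $Y$. It separates the ends of the $i$th joint in $G_0$, so by (I2) no surviving cycle uses the chain. We discard the chain.

Each iteration reduces the number of chains. When none is left, (I1) shows that $Y$ meets every cycle containing an edge of $R$.

*Step 4: The weight of $Y$.* A pivot ceases to be a free end in its own iteration, and no end ever becomes free again. Each pivot $a$ is charged $\mathrm{vol}(a)/\varepsilon$ at most twice, once for its own sphere and once when its chain becomes too long.

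Furthermore, every vertex lies in the regions of at most two pivots. If there were three, then the earliest would have had two other free ends within distance $3\varepsilon$ when it was chosen. Regions contain no heavy vertices, and therefore

$$
\tau(R)\le w(Y)\le\frac1\varepsilon\sum_{v\text{ heavy}}w_vy_v+\frac2\varepsilon\sum_{a\text{ pivot}}\mathrm{vol}(a)\le\frac4\varepsilon\sum_vw_vy_v=1000\;\mathbb E[\beta(\theta)].
$$

◀

### A.4 Tightness and Dominance

**Proof of Theorem 7.** The upper bound follows from Theorem 4. For the lower bounds, we may assume that $\omega$ is finite. Indeed, truncating all $\omega_q$ at a common value only restricts the instances, and the feedback weight of the truncated layout tends to $W(K,L)$ as this value grows.

(a) Take $G$, $R_1$ and $R_2$ as in Lemma 5. Then

$$W(K,L)=\omega(N)+\tau(R_1\cup R_2)\le\omega(N)+\tau(R_1)+\tau(R_2).$$

Apply Lemma 6 to the set $R_i$ with the larger value of $\tau$. It has a signing $\theta$ with $\beta(\theta)\ge(\tau(R_1)+\tau(R_2))/2000$. Lemma 5 now gives an instance with $v_K=0$ and

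$$v_L\ge\omega(N)+\beta(\theta)\ge W(K,L)/2000.$$

(b) Use the construction of Section A.2 with the given $n$ and arbitrary cyclic orders. Since $L$ is simple, all parts are leaves of $H_L$. Every cycle of $H_L-N$ therefore has the form $t_1,q_1,\dots,t_m,q_m$. With $t_{m+1}=t_1$, define its *total shift* as

$$\sum_{i=1}^m(\gamma_{q_it_{i+1}}-\gamma_{q_it_i})\in\mathbb Z_n .$$

If states $\sigma$ satisfy all constraints on the cycle, the $i$th term equals $\sigma(t_{i+1})-\sigma(t_i)$, and the total shift is zero.

Give the firm edges shift zero, and choose the shifts of the loose edges one at a time. When we treat an edge, consider the cycles for which it is the last loose edge to be treated. Each of them has total shift zero for exactly one choice. There are fewer than $n$ such cycles, so some choice avoids zero for all of them. In the end, every cycle of $H_L-N$ with a loose edge has non-zero total shift.

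It follows that $N\cup F_\sigma$ is a feedback set for every $\sigma$, and (6) gives $v_L\ge W(K,L)$.

For $K$, put all cells of each cluster in the same uniformly random state. No duty is repeated, because $\rho^j$ is a permutation. The implicit constraints in $Q_L$ have zero shifts and are satisfied, and the explicit constraints vanish at the uniform marginals. Hence $v_K=0$. ◀

**Proof of Corollary 8.** The condition says precisely that the empty set is a feedback set. If it holds, then $W(K,L)=0$, and Theorem 4 gives (3) and dominance. If it fails, then $W(K,L)>0$ because all $\omega_q$ are positive. Theorem 7(a) then gives an instance with $v_L>v_K$.

The loose edges can be identified by scanning the scopes and counting, for each class and part, its cells in each cluster that it meets. The bridges are found by depth-first search. Both steps take linear time. ◀

**Proof of Corollary 9.** Since $L$ is simple, the loose edges are exactly the edges at constraints in $Q_L\setminus Q_K$. The condition of Corollary 8 thus says that none of these constraints belongs to $Q_L^*$. Equivalently, $K$ equals $L^*$ or is coarser than $L^*$.

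In particular, $L^*$ dominates $L$. Conversely, $L^*$ refines $L$, so the pair $(L,L^*)$ has no loose edges and $L$ dominates $L^*$. Hence $v_{L^*}=v_L$ on every instance. Any other clustering with this property dominates $L$, and is therefore coarser than $L^*$. ◀
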